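# Distribution-free inference at rate $1/n$ in linear regression for quantile function data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model for quantile functions of Béclin et al. (2024), the slope has an exact confidence interval of length of order $1/n$, provided that the curves have degree one and the error scales are exponential. This paper shows that curves of high or infinite degree give the same order of precision without a model for the errors. The method extends the least squares slope and its noise-to-signal ratio to a pair $(\widehat\beta_2,\widehat\rho)$. For every design and all exchangeable errors in general position, $n|\widehat\beta_2-\beta_2|/\widehat\rho$ obeys a universal exponential tail bound. Its asymptotic mean square is at most $3$, and at most $3/2$ for independent samples from arbitrary laws. Both constants are sharp, and no moments are required. The associated permutation confidence set is valid at every sample size. Under a mild condition on the predictors and a bound on the error covariance, the estimator and the confidence set are asymptotically minimax, including the constant.

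**Keywords:** exchangeability; minimax risk; permutation test; quantile function regression; self-normalization; universality.

## 1. Introduction

In a before-and-after imaging study, each scan can be summarized by the quantile function of its voxel values. The data are then $n$ pairs of curves. Patients are few, but each curve is known in great detail. The practical question is how much precision this detail provides, and under which assumptions.

Building on Verde and Irpino (2010), Béclin et al. (2024) regress the post-treatment curve on the pre-treatment curve. Their errors are random nondecreasing polynomials in the normal quantile function $\Phi^{-1}$. For degree one and exponential error scales, they obtain exact inference on the slope $\beta_2$, with a standard error of order $1/n$. They report that the exponential law fits their residuals imperfectly. They leave open wider error families, higher degrees, several predictors and bivariate quantile functions.

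Their fast rate comes from the jump of the exponential density. Adaptive methods can exploit such irregularities in scalar regression (Compton and Schramm, 2026), but smooth error densities allow only the rate $n^{-1/2}$. Wasserstein least squares also has the rate $n^{-1/2}$, and the more flexible models of Chen, Lin and Müller (2023) and Ghodrati and Panaretos (2022) have slower rates. Permutation tests are valid under exchangeability (Pitman, 1937; Lei and Bickel, 2021), but validity alone says nothing about precision.

The closest work concerns Gaussian matrices with separable covariance. In the present setting, this means that predictors and errors are Gaussian with proportional covariances. For such matrices, Franks et al. (2021, Corollary 2.8) obtain a rate that specializes to $1/n$ up to logarithms. McCullagh (2008, Section 5) derives a marginal likelihood invariant under triangular transformations, and the criterion used below is a special case of it.

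The present paper shows that neither Gaussianity nor separability is needed. The Studentized error of the resulting estimator is of order $1/n$ for all exchangeable errors. Moreover, among all pairs of predictor and error laws, the separable Gaussian pair is asymptotically least favorable. This is reminiscent of the theorem of Chernoff and Savage (1958) on rank tests, although the mechanism is different. At equal noise-to-signal ratio, $n$ independent pairs of curves are worth at least about $2n^2/3$ pairs of numbers.

Section 2 describes the data and the assumptions. Section 3 states the results, and their proofs are deferred to Section 6. Section 4 gives applications, and Section 5 discusses limitations.

## 2. Quantile function data

### 2.1. The model

Let $\mu_q=\int_0^1q(u)\,du$ and $q^c=q-\mu_q$. The model is
$$Q_{Y,i}=\beta_0+\beta_1\mu_{q_{x,i}}+\beta_2q^c_{x,i}+E_i,\qquad i\in\{1,\dots,n\},$$
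where the $E_i$ are random quantile functions in $\mathcal L^2([0,1])$. The coefficients $\beta_0,\beta_1$ enter only the scalar regression of the means. The object of study is $\beta_2$.

### 2.2. From quantile functions to matrices

Put $m=n-1\ge2$ and fix $d\in\{1,\dots,2m-1\}$. With $\mathrm{He}_j$ the $j$th Hermite polynomial, let
$$c_j(q)=\int_0^1q(u)\,\mathrm{He}_j(\Phi^{-1}(u))\,du .$$
Let $x_i,y_i,e_i\in\mathbb R^d$ collect the coefficients $c_1,\dots,c_d$ of $q_{x,i},Q_{Y,i},E_i$. Let $X,Y,E$ be the $n\times d$ matrices with these rows, after centering each column. Then
$$Y=\beta_2X+E.$$
A subscript $j$ on these matrices denotes their first $j$ columns. It is assumed throughout that, almost surely,
$$\operatorname{rank}\begin{pmatrix}X\\E\end{pmatrix}=d,\qquad \operatorname{rank}X_j=\operatorname{rank}E_j=\min(j,m)\quad(j\le d).\tag{2.1}$$
This holds, for example, if the $x_i$ and $e_i$ have a joint density. Each result specifies which of the following conditions it uses.

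- **(A1)** Given the predictors, $e_1,\dots,e_n$ are exchangeable.
- **(A2)** $(x_i)$ and $(e_i)$ are two independent iid samples.
- **(A3)** $\liminf d/n>0$, and $x_1$ has a nonsingular covariance $\Sigma_x$. For some $\varepsilon_n\to0$, the vector $\xi=\Sigma_x^{-1/2}(x_1-\mathsf Ex_1)$ satisfies $\mathsf{Var}(\xi^\top G\xi)\le\varepsilon_nn\operatorname{tr}(G^2)$ for all symmetric $G$.
- **(A4)** $e_1$ has a covariance $\Sigma_e$, and only $o(n)$ eigenvalues of $\Sigma_x^{-1}\Sigma_e$ exceed a given number $\rho^2>0$.

The variance bound in (A3) holds for series with independent coefficients of bounded kurtosis. It also holds for every log-concave law, since an isotropic log-concave law has Poincaré constant $O(\log 2d)$ (Klartag, 2023).

In asymptotic statements, $n\to\infty$ while $d$, $\rho$ and the laws may vary with $n$. The conclusions are therefore uniform. The letters $c,C$ denote positive universal constants.

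## 3. Statistical inference for the slope

### 3.1. Estimation

Let $w_j=1$ for $j<d$ and $w_d=(2m-d+1)/2$. For $(b,r)\in\mathbb R\times(0,\infty)$, define
$$\Psi(b,r)=\sum_{j=1}^dw_j\log\det\Big\{rX_j^\top X_j+r^{-1}(Y_j-bX_j)^\top(Y_j-bX_j)\Big\}.$$
Call $(X,Y)$ *admissible* if $\Psi$ is finite and has compact sublevel sets. In that case, $\Psi$ has a unique minimizer $(\widehat\beta_2,\widehat\rho)$; see Lemma 6.2. Define the effective sample size
$$\kappa=md-\frac{d^2}2+\frac{d(d^2-1)}{12m}\in\Big[\frac{md}3,\,md\Big].$$
For $d=2m-1$, one has $\kappa=(4m^2-1)/6\sim2n^2/3$. The Studentized error is
$$T=T(X,E)=\sqrt\kappa\,|\widehat\beta_2-\beta_2|/\widehat\rho,$$
with $T=\infty$ if the pair is not admissible. By translation, it depends only on $(X,E)$. For $d=1$, $\widehat\beta_2$ is the least squares slope, $\widehat\rho=|Y-\widehat\beta_2X|/|X|$, and $T$ is a multiple of the absolute Student statistic.

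**Theorem 3.1 (Arbitrary design, exchangeable errors).** *Assume (A1).*

*(a) For all $n$, $d$ and $u>0$, one has $\mathsf P(T>u)\le C(u^{-2}+n^{-1})$. If $d\ge m$, then*
$$\mathsf P(T>u)\le C\exp\{-c\min(u,n)\}.$$

*(b) For every $L>0$, $\limsup\mathsf E\min(T^2,L)\le2$. When $d=2m-1$, no smaller constant is valid for all $L$.*

Independent sampling halves the worst case, whatever the two laws.

**Theorem 3.2 (Universality).** *Under (A2), $\limsup\mathsf E\min(T^2,L)\le1$ for every $L>0$.*

The next result gives Gaussian tails, still for an arbitrary error law. It also relates $\widehat\rho$ to the population.

**Theorem 3.3.** *Under (A2) and (A3), $\limsup\mathsf P(T>u)\le2\{1-\Phi(u)\}$ for every $u>0$. If (A4) also holds, then $\widehat\rho\le\{1+o_{\mathsf P}(1)\}\rho$.*

### 3.2. Confidence intervals and regions

Let $\Pi$ be a uniformly random $n\times n$ permutation matrix, and let $\mathsf P_\Pi$ denote probability over $\Pi$ alone. Define
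$$\mathrm{CR}_{1-\alpha}=\Big\{b:\ \mathsf P_\Pi\big[T(X,\Pi(Y-bX))\ge T(X,Y-bX)\big]>\alpha\Big\}.$$

**Theorem 3.4.** *(a) Under (A1), $\mathsf P(\beta_2\in\mathrm{CR}_{1-\alpha})\ge1-\alpha$ for every $n$.*

*(b) For every admissible dataset with $n\ge C/\alpha$,*
$$\mathrm{CR}_{1-\alpha}\subseteq\big[\widehat\beta_2-u\widehat\rho/\sqrt\kappa,\ \widehat\beta_2+u\widehat\rho/\sqrt\kappa\big]\tag{3.1}$$
*with $u=C/\sqrt\alpha$. If $d\ge m$, one can take $u=C\log(2/\alpha)$.*

*(c) Under (A2) and (A3), the inclusion (3.1) holds with probability tending to one for each $u>\Phi^{-1}(1-\alpha/2)$.*

With $p$ predictor curves, write $X(a)=\sum_{s=1}^pa_sX^{(s)}$ and $Y=X(\boldsymbol\beta)+E$.

**Corollary 3.5 (Several predictors).** *Assume (A1), $d=m$ and $p\log n\le cn$. In place of (2.1), suppose that $E$ has rank $m$ and that $X(a)$ has rank at least $3m/4$ for all $a\ne0$. Let $\bar\rho$ be the supremum of $\widehat\rho$ over the pairs $(X(a),E)$ with $|a|=1$. With probability at least $1-1/n$, the region*
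$$\Big\{b\in\mathbb R^p:\ \sup_{|a|=1}T\big(X(a),Y-X(b)\big)\le Cp\log n\Big\}$$
*contains $\boldsymbol\beta$ and lies within distance $2C\bar\rho\,p\log n/\sqrt\kappa$ of it.*

### 3.3. Optimality

Let $D$ be odd and arbitrarily large, and put $d=\min(D,2m-1)$. Let $\mathcal P$ be the class of models satisfying (A2), with $\beta_2>0$, in which:

- predictors and errors are nondecreasing polynomials of degree at most $D$ in $\Phi^{-1}$;
- their coefficient vectors $(c_1,\dots,c_D)$ have log-concave densities, and the error covariance is $\rho^2$ times the predictor covariance.

**Theorem 3.6.** *Suppose that $\liminf d/n>0$. Let $\ell\ge0$ be bounded and nondecreasing, and let $W$ be standard normal. Every estimator $\widetilde\beta_2$ based on the complete curves satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathsf E\,\ell\big(\sqrt\kappa\,|\widetilde\beta_2-\beta_2|/\rho\big)\ge\mathsf E\,\ell(|W|).$$

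By Theorem 3.3, $\widehat\beta_2$ attains this bound over the much larger class (A2)–(A4), without knowledge of $\rho$. It follows that the constant in Theorem 3.2 is sharp. The constant in Theorem 3.4(c) is also optimal, as is seen by applying an indicator loss to the midpoint of any competing confidence set.

## 4. Application to curves of infinite degree

Let $\chi_1,\chi_2,\dots$ be nondecreasing functions with summable norms and dense span in $\mathcal L^2([0,1])$. Consider predictors $\sum_k\xi_k\chi_k$ and errors $\sum_k\zeta_k\chi_k$. Here the $\xi_k$ are iid standard exponential, and the $\zeta_k$ are iid with any density on $(0,\infty)$ of variance $\rho^2$.

Conditions (A2)–(A4) hold with $d=2m-1$, so the asymptotic standard error of $\widehat\beta_2$ is at most $\sqrt{3/2}\,\rho/n$. Wasserstein least squares has a nondegenerate normal limit at rate $n^{-1/2}$, so its relative efficiency is zero.

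Smoother errors help further. If $\zeta_k$ is replaced by $k^{-s}\zeta_k$ with $s>0$, then (A4) holds with $\rho k_n^{-s}$ for any $1\le k_n=o(n)$. The same estimator then has error $O_{\mathsf P}(n^{-1-s})$.

The upper bounds use only the linearity of the coefficients $c_j$. They therefore apply unchanged to bivariate or multivariate quantile functions with a common slope.

For the sample size $n=44$ of the lung study, the degrees $d=1,3,9,85$ give $\kappa\approx42.5,\ 124.5,\ 347.9,\ 1232.5$. The lung data are not reanalyzed here.

## 5. Discussion

The precision that an exponential assumption provides at degree one can be obtained instead from the shape of the curves. Coefficients beyond degree $2n-3$ do not improve the asymptotic minimax risk.

There are three limitations. First, the same slope must govern all $d$ coefficients, and measurement error in the predictors is not covered. Second, $\widehat\rho$ can grow with $d$ if the errors are rougher than the predictors. Coverage is unaffected, but a smaller $d$ may then give a shorter interval. Third, no optimality is claimed for Corollary 3.5. Removing its logarithm and finding the sharp constant for several predictors remain open.

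## References

Adamczak, R., Polaczyk, B. and Strzelecki, M. (2022). Modified log-Sobolev inequalities, Beckner inequalities and moment estimates. *J. Funct. Anal.* **282** 109349.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18** 425–442.

Béclin, M.-F., Lafaye de Micheaux, P., Molinari, N. and Ouimet, F. (2024). A linear regression model for quantile function data applied to paired pulmonary 3d CT scans. arXiv:2412.15049.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* **66** 379–386.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* **57** 103–128.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* **118** 869–882.

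Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* **57** 159–179.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* **109** 957–974.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13** 723–773.

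Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper 4.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412.

Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* **288** A679–A681.

McCullagh, P. (2008). Marginal likelihood for parallel series. *Bernoulli* **14** 593–603.

Pitman, E. J. G. (1937). Significance tests which may be applied to samples from any populations. II. *Suppl. J. Roy. Statist. Soc.* **4** 225–232.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* **316** 573–577.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Verde, R. and Irpino, A. (2010). Ordinary least squares for histogram data based on Wasserstein distance. *Proc. COMPSTAT'2010* 581–588.

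Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* **60** 6182–6189.

## 6. Proofs of the results stated in Section 3

By translation, take $\beta_2=0$ and $Y=E$. Write $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|_q$ for the Frobenius, nuclear and entrywise $\ell_q$ norms. Let $V=\mathbf 1^\perp\subset\mathbb R^n$. Direct summation gives
$$\sum_jw_j\le2m,\qquad\sum_jw_jj=md,\qquad\sum_jw_j\Big(j-\frac{j^2}{2m}\Big)=\kappa .$$
Set
$$Z=\begin{pmatrix}X\\E\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad M=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\psi(t)=\Psi(0,e^t).$$
Call $(X,E)$ *proper* if $Z$ has rank $d$ and $\psi(t)\to\infty$ as $|t|\to\infty$. Let $P_j(t)$ be the orthogonal projection onto the column space of $e^{tJ/2}Z_j$. Write
$$P_j=\begin{pmatrix}A_j&B_j\\B_j^\top&F_j\end{pmatrix},\qquad H=\sum_jw_jP_j=\begin{pmatrix}A&B\\B^\top&F\end{pmatrix},$$
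and define a score, a curvature and a variance ratio by
$$S(t)=2\operatorname{tr}B,\qquad K(t)=\sum_jw_j\{j-\operatorname{tr}(P_jMP_jM)\},\qquad v(t)=\frac{4\|B\|^2}{m\kappa}.$$
Put $S^*=\sup_t|S(t)|$ and $K_*=\inf_tK(t)$.

The ranges of the $P_j$ are nested subspaces of $V\oplus V$. Hence, whatever the data, the nonzero eigenvalues of $H$ are $h_k=m+(d+1)/2-k$, $k\le d$. In particular,
$$\|H\|_{\rm op}\le2m,\qquad\|H-\tfrac d2I_{V\oplus V}\|^2=m\kappa,\qquad\|H\|^2=m\kappa+md^2/2.\tag{6.1}$$
The second relation gives $2\|B\|^2\le m\kappa$. Since $\operatorname{tr}(HJHJ)\ge0$, one also has $4\|B\|^2\le\|H\|^2$. Thus
$$v(t)\le\min\{2,\ 1+3d/(2m)\}.\tag{6.2}$$

Three lemmas precede the proof of Theorem 3.1.

**Lemma 6.1.** *Condition (2.1) implies properness. If $Z$ has rank $d$, then $\psi'=\operatorname{tr}(HJ)$ is nondecreasing, and $|\psi'|$, $\psi''$, $|S'|$ are at most $md$. Moreover, with $\Delta=|\psi'(t)-\psi'(t_1)|$,*
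$$\max(\|B\|^2,\|B'\|^2)\le m\psi''/2,\qquad\|H(t)-H(t_1)\|^2\le2m\Delta,\qquad|K(t)-K(t_1)|\le2\sqrt{md\Delta}.$$

*Proof.* Diagonalize $X_j^\top X_j$ and $E_j^\top E_j$ simultaneously. The range of $P_j(t)$ then has an orthonormal basis $(\cos\theta_k\,f_k,\ \sin\theta_k\,g_k)$, $k\le j$, where $\theta_k\in[0,\pi/2]$ and $\tan\theta_k(t)=e^{-t}\tan\theta_k(0)$. The $f_k$ with nonzero coefficient are orthonormal and free of $t$, and so are the $g_k$. Hence $\theta_k'=-\frac12\sin2\theta_k$ and
$$\psi'=\sum_{j,k}w_j\cos2\theta_k,\qquad\psi''=\sum_{j,k}w_j\sin^22\theta_k,\qquad B_j=\tfrac12\sum_k\sin2\theta_k\,f_kg_k^\top .$$
Under (2.1), $\psi'(+\infty)=\sum_jw_j(2\operatorname{rank}X_j-j)>0$, and similarly $\psi'(-\infty)<0$. The bounds not involving $\Delta$ follow from the display and the Cauchy–Schwarz inequality.

For angles in $[0,\pi/2]$, one has $2\sin^2(\theta-\vartheta)\le|\cos2\theta-\cos2\vartheta|$. All the angles move in the same direction, so $\sum_jw_j\|P_j(t)-P_j(t_1)\|^2\le\Delta$. Also, $\operatorname{tr}(P_jMP_jM)$ changes by at most $2\sqrt j\,\|P_j(t)-P_j(t_1)\|$. Cauchy–Schwarz gives the remaining bounds. ∎

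**Lemma 6.2.** *Use the coordinates $e^{2t}=r^2+b^2$ and $\sinh s=-b/r$. An admissible pair has a unique minimizer $(\hat t,\hat s)$, and $T=\sqrt\kappa\,|\sinh\hat s|$. With $\tau=|\tanh\hat s|$,*
$$\frac{\tau K(\hat t)}{1+\tau}\le|S(\hat t)|\le\frac{\tau K(\hat t)}{1-\tau},\qquad|\psi'(\hat t)|\le md\,|\hat s|.\tag{6.3}$$
*A proper pair with $K_*\ge\kappa/2$ and $S^*\le\kappa/8$ is admissible and has $T\le8S^*/\sqrt\kappa$.*

*Proof.* One has $\Psi=\sum_jw_j\log\det\{Z_j^\top(\Gamma\otimes I)Z_j\}$, where
$$\Gamma=\Gamma(b,r)=\frac1r\begin{pmatrix}r^2+b^2&-b\\-b&1\end{pmatrix}$$
ranges over all positive definite matrices of determinant one. Furthermore, $\Gamma\otimes I=e^{tJ/2}e^{sM}e^{tJ/2}$. Let $\mu_{jk}\in[-1,1]$ be the eigenvalues of $M$ compressed to the range of $P_j(t)$. Then $S=\sum w_j\mu_{jk}$, $K=\sum w_j(1-\mu_{jk}^2)$, and
$$\Psi=\psi(t)+\sum_{j,k}w_j\log(\cosh s+\mu_{jk}\sinh s),\tag{6.4}$$
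$$\partial_s\Psi=S+\tanh s\sum_{j,k}w_j\frac{1-\mu_{jk}^2}{1+\mu_{jk}\tanh s}.\tag{6.5}$$

Any two matrices $\Gamma\otimes I$ lie on a curve $L^\top e^{sM}L$ with $L\in SL_2\otimes I$. Along it, $\Psi$ has the form (6.4), so it is convex and analytic. This is the geodesic convexity of Wiesel (2012). Two minimizers would make $\Psi$ constant on the whole curve, contradicting admissibility.

Equation (6.5) gives the first part of (6.3). For the second, let $P_j^s$ project onto the range of $e^{sM/2}P_j(\hat t)$. Stationarity along $u\mapsto e^{\hat tJ/2}e^{\hat sM/2}e^{uJ}e^{\hat sM/2}e^{\hat tJ/2}$ gives $\sum_jw_j\operatorname{tr}(P_j^{\hat s}J)=0$. It remains to integrate
$$|\partial_s\operatorname{tr}(P_j^sJ)|=|\operatorname{tr}\{(I-P_j^s)MP_j^sJ\}|\le j .$$

Under the final hypotheses, (6.5) yields $\Psi\ge\psi(t)+\frac\kappa4\log\cosh s-\frac\kappa8|s|$, which proves admissibility. Then (6.3) gives $\tau\le4S^*/\kappa\le1/2$, so $|\sinh\hat s|\le2\tau\le8S^*/\kappa$. ∎

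**Lemma 6.3.** *Fix a proper pair and replace $E$ by $\Pi E$. This leaves $\psi$ and $v$ unchanged, and the following hold over $\Pi$.*

*(i) $\mathsf ES(t)^2=\kappa v(t)$, and $T$ satisfies the bounds of Theorem 3.1(a).*

*(ii) For any sequence of such pairs and numbers $t_1$ with $\psi'(t_1)=o(\kappa)$,*
$$T=\sqrt\kappa\,|S(t_1)|/K(t_1)+o_{\mathsf P}(1),\qquad K(t_1)\ge\{1-o_{\mathsf P}(1)\}\kappa .$$

*(iii) If $\liminf d/n>0$ and*
$$\psi'(t_1)=o(n^2),\qquad v(t_1)\le1+o(1),\qquad|B(t_1)|_3^3=o(n^4),\tag{6.6}$$
*then $\limsup\mathsf P(T\ge u)\le2\{1-\Phi(u)\}$ for all $u>0$.*

*Proof.* One may assume $m\ge12$. The permutation conjugates $P_j$ by $\operatorname{diag}(I,\Pi)$. Below, the blocks refer to the unpermuted pair, so that $S=2\sum_iB_{i\pi(i)}$. In an orthonormal basis of $V$, Schur orthogonality reads $\mathsf E\,\Pi_{ik}\Pi_{i'k'}=\delta_{ii'}\delta_{kk'}/m$.

*The score.* Orthogonality and Lemma 6.1 give $\mathsf ES^2=4\|B\|^2/m\le2\psi''$, and likewise $\mathsf E(S')^2\le2\psi''$. Since $|(S^2)'|\le S^2+(S')^2$, every interval $\mathcal I$ containing $t_1$ satisfies
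$$\mathsf E\sup_{t\in\mathcal I}|S(t)^2-S(t_1)^2|\le4\int_{\mathcal I}\psi''.\tag{6.7}$$
As $B$ vanishes at infinity and $\int_{\mathbb R}\psi''\le2md$, it follows that $\mathsf E(S^*)^2\le8md$. The same argument gives $\mathsf E\sup_t\sum_i4B_{i\pi(i)}^2\le8md$.

Adamczak, Polaczyk and Strzelecki (2022, Section 4) prove the following. For a bounded family of matrices $a$, the variable $f=\sup_a\sum_ia_{i\pi(i)}$ satisfies, for $q\ge2$,
$$\|(f-\mathsf Ef)_+\|_{L^q}\le C\sqrt q\ \mathsf E\sup_a\Big(\sum_ia_{i\pi(i)}^2\Big)^{1/2}+Cq\sup_{a,i,k}|a_{ik}|.$$
Apply this to the matrices $\pm2B(t)$, whose entries are bounded by $4m$. For $d\ge m$, it gives $\|S^*\|_{L^q}\le Cq\sqrt\kappa$, and hence
$$\mathsf P(S^*>u\sqrt\kappa)\le Ce^{-cu}.\tag{6.8}$$

*The curvature.* After permutation, $\operatorname{tr}(P_jMP_jM)$ equals
$$k_j=2\operatorname{tr}(A_j\Pi F_j\Pi^\top)+2\operatorname{tr}\{(B_j\Pi^\top)^2\}.$$
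Orthogonality gives
$$\mathsf Ek_j=\frac2m\big(\operatorname{tr}A_j\operatorname{tr}F_j+\|B_j\|^2\big)\le\frac{j^2+j}{2m},\tag{6.9}$$
because $\operatorname{tr}A_j+\operatorname{tr}F_j=j$ and $\|B_j\|^2\le j/4$. Thus $\mathsf EK(t)\ge\kappa-d/2$.

A transposition is a reflection $I-2zz^\top$ with $z\in V$. Applying it to $\Pi E$ amounts to replacing $M$ by $M-2(z_1z_2^\top+z_2z_1^\top)$, where $z_1=(z,0)$ and $z_2=(0,z)$. The compression of $M$ has operator norm at most one, so $k_j$ changes by at most twice the nuclear norm of the change in that compression. This is at most
$$8\,(z^\top A_jz)^{1/2}(z^\top\Pi F_j\Pi^\top z)^{1/2}\le8 .$$
Over a uniform transposition and $\Pi$, the mean square change is at most $64\operatorname{tr}A_j\operatorname{tr}F_j/m^2\le16j^2/m^2$. The transposition walk has spectral gap $2/m$ (Diaconis and Shahshahani, 1981), so $\mathsf{Var}\,k_j\le4j^2/m$. By Chebyshev's inequality,
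$$\mathsf P(|K(t)-\mathsf EK(t)|>\varepsilon md)\le4/(\varepsilon^2m).\tag{6.10}$$
Maurey's (1979) inequality states that a function changing by at most $\Delta$ under each transposition deviates from its mean by $x$ with probability at most $2e^{-cx^2/(n\Delta^2)}$. Here $\Delta=16m$. For $d\ge m$, the right side of (6.10) can therefore be replaced by $2e^{-c\varepsilon^2n}$.

Take $\varepsilon=1/24$. Choose at most $3/\varepsilon^2$ points whose values of $\psi'$ approximate every value of $\psi'$ within $\varepsilon^2md$. These points do not depend on $\Pi$. By (6.10) and Lemma 6.1,
$$K_*\ge\kappa-d/2-3\varepsilon md\ge\kappa/2$$
outside an event of probability $C/n$, or $Ce^{-cn}$ if $d\ge m$. Lemma 6.2 and the bounds on $S^*$ now give (i).

For (ii), part (i) and (6.3) show that $\hat s=O_{\mathsf P}(\kappa^{-1/2})$ and $\psi'(\hat t)=o_{\mathsf P}(\kappa)$. Choose $\eta_n\to0$ so that $\mathcal I=\{|\psi'|\le\eta_n\kappa\}$ contains $t_1$, and contains $\hat t$ with probability tending to one. By (6.7) and Lemma 6.1, replacing $\hat t$ by $t_1$ changes $S^2$ and $K$ by $o_{\mathsf P}(\kappa)$. The claims follow from (6.3), (6.9) and (6.10).

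For (iii), pass to a subsequence along which $v(t_1)$ converges. If the limit is zero, use Chebyshev's inequality. Otherwise, put $\sigma^2=\kappa v(t_1)$. Bolthausen's (1984) theorem bounds the Kolmogorov distance from $S(t_1)/\sigma$ to $\mathcal N(0,1)$ by $C|B|_3^3/(n\sigma^3)=o(1)$. Now apply (ii). ∎

Under (A1), $(X,E)$ has the law of $(X,\Pi E)$ with $\Pi$ independent, so Lemma 6.3 applies conditionally. Its asymptotic parts hold for all deterministic sequences. They therefore remain valid when their hypotheses hold in probability.

***Proof of Theorem 3.1.*** Part (a) is Lemma 6.3(i). Whenever $t_1$ is a function of the unpermuted pair with $\psi'(t_1)=o_{\mathsf P}(\kappa)$, Lemma 6.3 gives
$$\mathsf E\min(T^2,L)\le\mathsf Ev(t_1)+o(1).\tag{6.11}$$
Taking for $t_1$ the minimizer of $\psi$ and using (6.2) proves the bound in (b).

For sharpness, let $f_1,\dots,f_m$ be an orthonormal basis of $V$. Let the columns of $Z$ be
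$$(f_1,f_1),\dots,(f_m,f_m),\ (f_m,-f_m),\dots,(f_2,-f_2),$$
and permute the errors at random. At $t=0$, one has $\operatorname{tr}A_j=\operatorname{tr}F_j=j/2$ and $A=F=\frac d2I_V$. Hence $\psi'(0)=0$, and $v(0)=2$ by (6.1). Equations (6.9) and (6.10) give $K(0)/\kappa\to1$ in probability. Thus $T=|S(0)|/\sqrt\kappa+o_{\mathsf P}(1)$. The variable $S(0)^2/\kappa$ has mean $2$ and is uniformly integrable by (6.8).

Finally, since $d$ is odd, $z+z^d$ is interior to the cone of nondecreasing polynomials of degree at most $d$. Adding small multiples of the rows to its coefficient vector realizes the example with quantile functions. ∎

The remaining proofs use a stability property.

**Lemma 6.4.** *If $Z$ is changed by a matrix of rank $k$, then $P_j$ changes by at most $2k$, and $H$ by at most $4km$, in nuclear norm. The squared Frobenius norm of each block of $H$, with or without its diagonal, changes by $O(kn^2)$. Under (A2), for fixed $t$, the variances of $\psi'(t)$ and $K(t)$ are $O(n^3)$, and that of $\|B(t)\|^2$ is $O(n^5)$.*

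*Proof.* The old and new column spaces share a subspace of codimension at most $k$ in each. This gives the first claim. The second follows because $\|H\|_{\rm op}\le2m$, and because the $\ell_1$ norm of a diagonal is at most the nuclear norm. Replacing one observation is a change of rank one, so the Efron–Stein inequality gives the variances. ∎

***Proof of Theorem 3.2.*** Argue along subsequences. If $d/n\to0$, use (6.2) and (6.11) at the minimizer of $\psi$. Otherwise, one may assume $\liminf d/n>0$. By continuity, there is a deterministic $t_1$ with $\mathsf E\psi'(t_1)=0$, and Lemma 6.4 gives $\psi'(t_1)=o_{\mathsf P}(\kappa)$. By (6.11), it suffices to prove
$$\mathsf Ev(t)\le1+C/d\qquad\text{for every fixed }t.\tag{6.12}$$

Absorb the factors $e^{\pm t/2}$ into the rows and undo the centering, which is a change of rank at most two. The $2n$ rows are now independent. Fix $n-1$ predictor rows and $n-1$ error rows. Let $\Lambda(z,z')$ be the square of the entry of $H$ linking the two remaining rows, when these take the values $z,z'\in\mathbb R^d$.

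The key fact is that $\Lambda$ is a positive semidefinite kernel. To see this, keep the first $j$ coordinates, and let $G$ be the Gram matrix of the fixed rows plus $\lambda I$, with $\lambda>0$. Write $\langle z,z'\rangle=z^\top G^{-1}z'$ and $\ell(z)=1+\langle z,z\rangle$. The Woodbury identity gives
$$z^\top(G+zz^\top+z'z'^\top)^{-1}z'=\frac{\langle z,z'\rangle}{\ell(z)\ell(z')-\langle z,z'\rangle^2}=\sum_{k\ge0}\frac{\langle z,z'\rangle^{2k+1}}{\{\ell(z)\ell(z')\}^{k+1}}.$$
Each term is a positive semidefinite kernel by the Schur product theorem. As $\lambda\downarrow0$, the left side tends to the corresponding entry of $P_j$. Limits, positive combinations and squares preserve positive semidefiniteness, which proves the fact.

The kernel is also bounded. Hence, for fresh independent predictor rows $x,x'$ and error rows $e,e'$,
$$2\,\mathsf E\Lambda(x,e)\le\mathsf E\Lambda(x,x')+\mathsf E\Lambda(e,e').$$
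This is the nonnegativity of a squared maximum mean discrepancy (Gretton et al., 2012).

Now average over the fixed rows. The three terms refer to samples with $(n,n)$, $(n+1,n-1)$ and $(n-1,n+1)$ rows of the two kinds. The last two arise from the first by replacing a single row. Write $\|\cdot\|_{\rm off}$ for the Frobenius norm without the diagonal. Symmetry and Lemma 6.4 show that
$$n^2\mathsf E\Lambda(x,e),\qquad n(n-1)\mathsf E\Lambda(x,x'),\qquad n(n-1)\mathsf E\Lambda(e,e')$$
are within $O(n^2)$ of $\mathsf E\|B\|^2$, $\mathsf E\|A\|_{\rm off}^2$ and $\mathsf E\|F\|^2_{\rm off}$, respectively. Since $\|B\|^2=O(n^3)$,
$$4\,\mathsf E\|B\|^2\le\mathsf E\big(\|A\|_{\rm off}^2+\|F\|_{\rm off}^2+2\|B\|^2\big)+O(n^2)=\mathsf E\|H\|^2_{\rm off}+O(n^2).$$
By (6.1), $\|H\|_{\rm off}^2\le\|H-\frac d2I_{2n}\|^2=m\kappa+d^2/2$. This proves (6.12). ∎

***Proof of Theorem 3.3.*** The argument uses the leave-one-out method for sample covariance matrices; see Bai and Zhou (2008). Right multiplication of $Z$ by an invertible upper triangular matrix preserves every $P_j$. One may thus assume that $x_1$ is centered and isotropic.

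Fix $t$, $j$ and $\delta>0$. Let $\widetilde Z$ have the uncentered rows $x_i$ and $z_i=e^{-t}e_i$, truncated to $j$ coordinates. Let $\widetilde P$ project onto its column space, so that $\|\widetilde P-P_j(t)\|_*\le4$. Put
$$G=\widetilde Z^\top\widetilde Z+\delta nI,\qquad P^\delta=\widetilde ZG^{-1}\widetilde Z^\top,\qquad\omega=\operatorname{tr}G^{-1},\qquad\phi(a)=\frac a{1+a}.$$
Then $0\preceq P^\delta\preceq\widetilde P$ and $\operatorname{tr}P^\delta=j-\delta n\omega$. Blocks are named as before.

Let $G_-$ be $G$ with one row $z$ removed. The corresponding diagonal entry of $P^\delta$ is $\phi(z^\top G_-^{-1}z)$. Moreover, $|\operatorname{tr}G_-^{-1}-\omega|\le1/(\delta n)$ and $\|G_-^{-1}\|^2\le2/(\delta^2n)$. Since $\phi$ is Lipschitz, (A3) gives
$$\mathsf E|\operatorname{tr}A^\delta-n\phi(\omega)|=o(n).\tag{6.13}$$
Here and below, remainders are uniform in $j$ and $t$ for fixed $\delta$.

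*Gaussian tails.* The matrix $\widetilde P-P^\delta$ is a positive contraction. Therefore
$$\mathsf E\|\widetilde B-B^\delta\|^2\le\mathsf E\operatorname{tr}(\widetilde A-A^\delta)\le n\,\mathsf E\min\Big(\delta\omega,\frac1{1+\omega}\Big)+o(n)\le n\sqrt\delta+o(n).$$
With the row $x_i$ removed, $|B^\delta_{ik}|\le|x_i^\top G_-^{-1}z_k|$. The vector $G_-^{-1}z_k$ is independent of $x_i$. Its squared length is at most $1/(\delta n)$, because $z_k^\top G_-^{-1}z_k\le1$.

Condition (A3) for matrices of rank one now gives $\mathsf E|B^\delta|_4^4\le(1+\varepsilon_nn)/\delta^2=o(n)$. Since $\|B^\delta\|^2\le n$, Cauchy–Schwarz yields $\mathsf E|B^\delta|_3^3=o(n)$. All entries are bounded, so $\mathsf E|B_j|_3^3\le Cn\sqrt\delta+o(n)$. As $\delta$ is arbitrary, Minkowski's inequality gives $\mathsf E|B(t)|_3^3=o(n^4)$.

Together with (6.12) and Lemma 6.4, this shows that (6.6) holds in probability at the deterministic $t_1$ of the preceding proof. Lemma 6.3(iii) gives the first claim.

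*The bound on $\widehat\rho$.* Fix $\theta\in(0,1)$ and take $e^t=\rho/\theta$. Center the errors at their mean, and remove their components along the eigenvectors of $\Sigma_e$ with eigenvalue above $\rho^2$. By (A4) and Lemma 6.4, this changes $\operatorname{tr}A_j$ by $o(n)$. Afterwards, $\mathsf Ez_iz_i^\top\preceq\theta^2I$.

Let $\bar\omega=\mathsf E\omega$. Jensen's inequality gives $\mathsf E\operatorname{tr}F^\delta\le n\phi(\theta^2\bar\omega)+o(n)$, and Efron–Stein gives $\mathsf{Var}\,\omega=o(1)$. With (6.13), one obtains
$$\frac jn\le\phi(\bar\omega)+\phi(\theta^2\bar\omega)+\delta\bar\omega+o(1),\qquad\frac{\mathsf E\operatorname{tr}A_j}n\ge\phi(\bar\omega)-o(1).$$
For $y\in[0,2]$, let $a_\delta(y)=\phi(g)$, where $g$ solves $\phi(g)+\phi(\theta^2g)+\delta g=y$. As $\delta\downarrow0$, $a_\delta$ increases to a continuous function $a$, uniformly by Dini's theorem. Since $\theta<1$, one has $a(y)>y/2$ on $(0,2)$. Consequently,
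$$\mathsf E\psi'(t)=\sum_jw_j(2\,\mathsf E\operatorname{tr}A_j-j)\ge n\sum_jw_j\{2a(j/n)-j/n\}-o(n^2),$$
which is at least a positive multiple of $n^2$.

Lemma 6.4 gives $\psi'(t)=\mathsf E\psi'(t)+o_{\mathsf P}(n^2)$, whereas $\psi'(\hat t)=o_{\mathsf P}(n^2)$ by (6.3). Since $\psi'$ is nondecreasing, $\widehat\rho\le e^{\hat t}<\rho/\theta$ with probability tending to one. ∎

***Proof of Theorem 3.4.*** Part (a) is the usual validity of a permutation test. If the data are admissible, then $(X,Y-bX)$ is proper for every $b$, and $T(X,Y-bX)=\sqrt\kappa\,|\widehat\beta_2-b|/\widehat\rho$. Lemma 6.3(i), applied to each of these pairs, gives (b).

For (c), only the points $b$ of the interval in (b) need to be considered. Uniformly over them, $\eta=be^{-\hat t}=O_{\mathsf P}(1/n)$. Replacing $E$ by $E-bX$ multiplies $e^{\hat tJ/2}Z$ on the left by $\left(\begin{smallmatrix}I&0\\-\eta I&I\end{smallmatrix}\right)$. This changes each $P_j(\hat t)$ by $O_{\mathsf P}(1/n)$ in operator norm.

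Let $H^b$ be the matrix $H$ of the pair $(X,E-bX)$, and let $t_1$ be as in the last two proofs. Both $\psi'(\hat t)$ and $\psi'(t_1)$ are $o_{\mathsf P}(n^2)$, so Lemma 6.1 gives
$$\sup_b\|H^b(\hat t)-H(t_1)\|=o_{\mathsf P}(n^{3/2}).$$
Such a perturbation preserves all three conditions in (6.6); for the third, note that its entries are $O(n)$. The conditions therefore hold at $\hat t$ for all these pairs, uniformly in $b$.

Let $u>\Phi^{-1}(1-\alpha/2)$. By Lemma 6.3(iii), with probability tending to one, $\mathsf P_\Pi[T(X,\Pi(Y-bX))\ge u]\le\alpha$ for all these $b$. Every $b$ with $T(X,Y-bX)\ge u$ is then rejected. ∎

***Proof of Corollary 3.5.*** Since $\operatorname{rank}X_j(a)\ge j-m/4$ and $\sum_jw_j(j-m/2)>0$, each pair $(X(a),E)$ is proper. Absorb $e^t$ into $a$, so that the projections are indexed by $a\in\mathbb R^p\setminus\{0\}$.

Their entries are ratios of polynomials in $a$ of degree at most $2d$, with positive denominators. Comparing all entries with all multiples of $n^{-3}$ in $[-1,1]$ involves $O(n^6)$ polynomials. A family of $L$ polynomials of degree $k$ in $p$ variables has at most $(CkL)^p$ sign patterns (Pollack and Roy, 1993). There are thus at most $n^{Cp}$ patterns. Within one pattern, $S$ and $K$ vary by $O(1)$ for every permutation.

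Apply (6.8) and the exponential form of (6.10) to one point of each pattern. A union bound and Lemma 6.2 show that $\sup_aT(X(a),E)\le Cp\log n$ with probability at least $1-1/n$. On this event, the region contains $\boldsymbol\beta$. If it also contains $\boldsymbol\beta+\lambda a$ with $|a|=1$, then the triangle inequality gives
$$\sqrt\kappa\,|\lambda|/\bar\rho\le T(X(a),E)+T(X(a),E-\lambda X(a))\le2Cp\log n.\qquad∎$$

***Proof of Theorem 3.6.*** By scaling, take $\rho=1$. Fix $n$ and finitely many slopes $b\in(0,2)$. The first step is a Hunt–Stein reduction that respects monotonicity.

Let $a\in\mathbb R^D$ be the coefficient vector of $z+z^D$, and let $\xi_i,\zeta_i$ be independent $\mathcal N(0,I_D)$ vectors. Take $\beta_0=\beta_1=0$, and curves of mean zero with coefficient vectors
$$x_i=a+\eta(\mu+R^\top\xi_i),\qquad e_i=(3-b)a+\eta(\nu-b\mu+R^\top\zeta_i).$$
Here $R$ lies in the group $\mathcal T$ of upper triangular matrices with positive diagonal. Then $y_i=3a+\eta\{\nu+R^\top(b\xi_i+\zeta_i)\}$.

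In an orthonormal basis of $V$, the centered data form the matrix $\eta G_bR$. The $D$ columns of $G_b$ are independent $\mathcal N(0,\Gamma(b,1)^{-1}\otimes I_m)$. Write $G_b=U[I\ \,0]R_0$, where $U$ has $\min(D,2m)$ orthonormal columns and $R_0\in\mathcal T$.

The group $\mathcal T$ is solvable, hence amenable. It therefore carries a compactly supported prior for $R$ under which $R_0R$ and $R$ are arbitrarily close in total variation, uniformly for $R_0$ in a given compact set (Bondar and Milnes, 1981). Next, draw $(\mu,\nu)$ uniformly from a sufficiently large cube. Up to an arbitrarily small error in total variation, the data can then be simulated from $U$ without knowledge of $b$.

Conditioning the $\xi_i,\zeta_i$ to lie in a large ball adds an arbitrarily small error. It preserves log-concavity and the equality of covariances. For small $\eta$, all curves are then nondecreasing, so the prior is carried by $\mathcal P$. Since $\ell$ is bounded, it suffices to treat randomized estimators based on $U$.

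For $k=\min(D,2m)$ columns, the Jacobian of the QR decomposition is $\prod_jr_{jj}^{2m-j}$. Integrating out the triangular factor shows that the density of $U$ relative to the uniform law is
$$\prod_{j\le k}(\Delta_j/\Delta_{j-1})^{-(2m+k+1-2j)/2},\qquad\Delta_j=\det\{U_j^\top(\Gamma(b,1)\otimes I)U_j\},$$
as in McCullagh (2008). Since $\Delta_0=\Delta_{2m}=1$, the log-likelihood equals $-\Psi(b,1)$ up to a constant.

Take the true slope to be $1$, and translate it to $0$. Then $X$ and $E$ are independent centered standard Gaussian samples. Symmetry and Lemma 6.4 give $\psi'(0)=o_{\mathsf P}(\kappa)$. The point $(h/\sqrt\kappa,1)$ has $\sinh s=-h/\sqrt\kappa$ and $t=O(1/\kappa)$. By (6.4) and Lemma 6.1, its log-likelihood ratio is
$$h\,S(0)/\sqrt\kappa-h^2K(0)/(2\kappa)+o_{\mathsf P}(1).$$

Put $N=2m$, and complete the Gram–Schmidt vectors of $Z$ to a uniformly distributed orthonormal basis $(u_k)$ of $V\oplus V$. Then
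$$S(0)=\sum_{k\le d}h_k\,u_k^\top Mu_k,\qquad K(0)=\sum_jw_j\sum_{k\le j<l}(u_k^\top Mu_l)^2 .$$
The $N$ variables $u_k^\top Mu_k$ are exchangeable, sum to zero and have variance $2/(N+2)$. Also, $\sum_l(u_k^\top Mu_l)^2=1$. With (6.1), these facts give
$$\mathsf ES(0)^2=\mathsf EK(0)=\frac{\kappa N^2}{(N-1)(N+2)} .$$
Since $\mathsf ES(0)^2=\kappa\,\mathsf Ev(0)$, Lemma 6.4 shows that $v(0)$ and $K(0)/\kappa$ tend to one in probability. The bound on $|B|_3^3$ in the proof of Theorem 3.3, with Bolthausen's theorem, gives $S(0)/\sqrt\kappa\Rightarrow\mathcal N(0,1)$.

The experiment based on $U$ is therefore locally asymptotically normal, with rate $\sqrt\kappa$ and unit information. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds its minimax risk, over growing finite sets of local parameters, from below by $\mathsf E\,\ell(|W|)$. ∎
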